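# THE RANDOM SCHEDULES FOR WHICH A TIME VARYING CONVERGENCE CONDITION IS SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tishyadhigama, Polak and Klessig proposed convergence conditions for algorithms whose point-to-set map changes with the iteration. When finitely many maps recur, these conditions do not depend on the order of the maps, and they are not sufficient in general. We determine the random orders for which they are sufficient, on spaces with a countable base and with choices that cannot anticipate the order. The criterion is that, almost surely, the conditional probability of each map given the past is eventually bounded away from zero.

For exact coordinate descent in $n\ge3$ variables and orders without immediate repetitions, the same criterion, with the coordinate just used exempted, is necessary and sufficient for almost sure stationarity of all accumulation points. It remains necessary for coercive $C^\infty$ costs on which every line search performed has a unique solution. No essentially cyclic rule meets it, however it is randomized. For random reshuffling there are a polynomial and an open set of starting points such that, with probability one, all line searches have unique solutions and the iterates have a nonstationary accumulation point.

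## 1. Introduction

The convergence theories of Zangwill [12] and Polak [7] describe an algorithm by one point-to-set map and a cost that the map decreases. Tishyadhigama, Polak and Klessig [9] compared several such theories and gave a condition implied by all of them. They then extended this condition to a map that varies with the iteration.

The extension has an unusual feature. If the maps come from a finite list, and each is used infinitely often, then the extended conditions do not see the order of use. They ask only that at each undesirable point some map of the list makes progress. Exact coordinate descent meets this requirement on any continuously differentiable cost whose line minima are attained. Yet Powell [8] showed that the cyclic order can have nonstationary accumulation points. Theorem (4.3) of [9], which asserts that the extended conditions are sufficient, therefore cannot hold as stated. This raises the question that we study: *for which orders, random ones included, is that theorem true?*

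We have two aims. The first is to answer the question for the abstract model. The second is to show that the answer is not an artifact of abstract maps or of perverse choices among their values. Essentially the same criterion governs exact coordinate descent on smooth functions, even when no choice ever has to be made.

For deterministic orders, the classical positive results on exact minimization assume two blocks, or uniqueness or generalized convexity properties along coordinate lines [1], [4], [10]. For randomized block methods, selection probabilities bounded away from zero are known to give stationary accumulation points [6], [11]. Our sufficiency proof adapts that familiar type of argument. Wright [13] remarks that a randomized method would be expected to escape from Powell's example, and Lee and Wright [5] show that random reshuffling removes a worst case of the cyclic order for convex quadratics.

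Our main contribution is necessity. To our knowledge, no exact criterion was known, nor any example in which reshuffled exact coordinate descent has a nonstationary accumulation point. Prescribing the iterates and then fitting a cost to them is an established technique; see [3] for a polynomial example. The new difficulty is that one cost and one starting point must serve a whole tree of possible orders.

Section 2 fixes the model. Section 3 characterizes the random orders for which the conditions of [9] are sufficient. Section 4 proves the criterion for coordinate descent. Section 5 shows that for essentially cyclic orders the counterexamples can be polynomials, with an open set of starting points. The Appendix treats particular orders, including random reshuffling.

## 2. Framework and Preliminaries

**(2.1) Definition:** $\Omega$ is a Hausdorff space with a countable base, $\Delta\subset\Omega$ is the set of desirable points, and $c:\Omega\to\mathbb R$ is the cost. The maps $B_1,\dots,B_n$, $n\ge2$, assign nonempty subsets of $\Omega$ to points of $\Omega$. A *schedule* is a sequence $s=(s_0,s_1,\dots)$ of indices from $\{1,\dots,n\}$. It is *fair* if every index occurs infinitely often. A *word* is a finite sequence of indices, and $hj$ denotes the word $h$ followed by $j$. ¤

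**(2.2) Algorithm Model:**

Step 0: Choose $z_0\in\Omega$ and put $i=0$.

Step 1: Select $z_{i+1}\in B_{s_i}(z_i)$.

Step 2: Increase $i$ by one and return to Step 1. ¤

For this model, Conditions (4.2) of [9] read as follows.

**(2.3) Conditions** (Tishyadhigama, Polak and Klessig [9]):

(i) Every point outside $\Delta$ has a neighborhood on which $c$ is bounded below.

(ii) For some $N_1$, we have $c(y)\le c(x)$ whenever $y\in B_{s_i}(x)$ and $i\ge N_1$.

(iii) If $x_i\to z\notin\Delta$ and $c(x_i)\to t\in\mathbb R$, then for some $N\ge N_1$ all $y\in B_{s_N}(x_N)$ satisfy $c(y)<t$. ¤

**(2.4) Definition:** The index $j$ is *effective at* $(z,t)$ if there are a neighborhood $U$ of $z$ and a number $r>t$ such that
$$c(y)<t\quad\text{whenever } x\in U,\ \ t\le c(x)<r,\ \ y\in B_j(x).\qquad ¤$$

**(2.5) Conditions:**

(i) Condition (2.3)(i) holds.

(ii) $c(y)\le c(x)$ for all $x$, all $j$ and all $y\in B_j(x)$.

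(iii) For every $z\notin\Delta$ and $t\in\mathbb R$, some index is effective at $(z,t)$. ¤

**(2.6) Lemma:** For any fair schedule, Conditions (2.3) and (2.5) are equivalent.

**Proof:** Fairness makes the two parts (ii) equivalent. Suppose that no index is effective at $(z,t)$. Using a decreasing neighborhood base at $z$, choose $x_i\to z$ and $y_i\in B_{s_i}(x_i)$ with $t\le c(x_i)<t+2^{-i}$ and $c(y_i)\ge t$. This violates (2.3)(iii).

Conversely, let $j$ be effective at $(z,t)$, and let $x_i\to z$ and $c(x_i)\to t$. Take a large $N$ with $s_N=j$. Then $c<t$ on $B_j(x_N)$. This follows from (ii) if $c(x_N)<t$, and from (2.4) otherwise. ¤

**(2.7) Definition:** A *law* is a probability measure on schedules. We write $p(j\mid h)$ for the conditional probability that the prefix $h$ is followed by $j$, with the value 1 if $h$ has probability zero. We put
$$p_i(j)=p(j\mid s_0\cdots s_{i-1}).$$
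A *run* assigns a point $z_h$ to every word $h$, in such a way that $z_{hj}\in B_j(z_h)$. Along the schedule $s$ it produces the iterates $z_i=z_{s_0\cdots s_{i-1}}$. The run is *convergent* for a law if, almost surely, all accumulation points of $\{z_i\}$ lie in $\Delta$. ¤

Thus the selection in Step 1 may depend on the whole past, but not on future indices. A deterministic schedule is a law concentrated at one point.

We shall use three standard facts.

**(2.8) Facts:**

(i) Let $F_1,F_2,\dots$ be $C^\infty$ functions, each bounded and with bounded derivatives of every order. If $|a_k|\le2^{-k}/(1+\|F_k\|_{C^k})$, then $\sum a_kF_k$ converges uniformly together with all its derivatives.

(ii) A directed graph without loops, in which at most $d$ arrows leave each vertex, has a proper coloring with $2d+1$ colors. Indeed, every finite subgraph has a vertex of degree at most $2d$, so finite subgraphs can be colored. By [2], a graph can be colored with a given finite number of colors if all its finite subgraphs can.

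(iii) Taylor polynomials of any fixed order, prescribed at finitely many points of $\mathbb R^n$, are attained by a single polynomial. ¤

## 3. Characterization of the Sufficient Schedules

We begin with what Conditions (2.5) give for an arbitrary law.

**(3.1) Theorem:** Suppose that (2.5)(i) and (ii) hold, and fix a law and a run. Almost surely the following is true. Whenever a subsequence $\{z_i\}_{i\in I}$ converges to a point $z\notin\Delta$, the limit $t=\lim c(z_i)$ is finite, and
$$\sum_{i\in I}p_i(j)<\infty\quad\text{for every index $j$ that is effective at }(z,t).$$

**Proof:** Call $(j,U,t,r)$ a *test* if $U$ belongs to a fixed countable base, $r>t$ is rational, and the display in (2.4) holds. A test remains a test if $t$ is increased within $[t,r)$. Hence, for fixed $(j,U,r)$, the possible values of $t$ form an interval. Retain only the tests in which $t$ is rational or is the least element of that interval. There are countably many retained tests, and for every test $(j,U,t,r)$ there is a retained test $(j,U,t_0,r)$ with $t_0\le t$.

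Fix a retained test, and let $E_i$ be the event that $z_i\in U$ and $t_0\le c(z_i)<r$. This event is determined by $s_0,\dots,s_{i-1}$. If $E_i$ occurs and $s_i=j$, then all later costs are below $t_0$. The events $E_i\cap\{s_i=j\}$ are therefore disjoint, and
$$\mathbb E\sum_i\mathbf 1_{E_i}\,p_i(j)=\sum_i\mathbb P(E_i,\ s_i=j)\le1 .$$
So, almost surely, $\sum_i\mathbf 1_{E_i}p_i(j)$ is finite for all retained tests at once.

Now let $z_i\to z\notin\Delta$ along $I$. By (2.5)(i) and (ii), the costs decrease to a finite limit $t$. If $j$ is effective at $(z,t)$, there is a retained test $(j,U,t_0,r)$ with $z\in U$ and $t_0\le t<r$. Its event $E_i$ occurs for all large $i\in I$, which proves the assertion. ¤

For the converse we need a set of words after which it is safe to bet against the index $j$.

**(3.2) Lemma:** Fix a law, an index $j$ and sets of words $D_1,D_2,\dots$. Suppose that, with positive probability,
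$$\inf\{p(j\mid h): h\in D_m \text{ is a prefix of } s\}=0\quad\text{for every } m.$$
Then there are finite sets $W_m\subset D_m$ such that, with positive probability, $s$ has a prefix in every $W_m$ and has no prefix $bj$ with $b\in\bigcup_m W_m$.

**Proof:** Let $E$ be the event in the hypothesis, let $\eta=\mathbb P(E)$, and put $\eta_m=2^{-m-2}\eta$. Let $C_m$ consist of the words $h\in D_m$ with $p(j\mid h)\le\eta_m$ that have no proper prefix with these two properties.

Every schedule has at most one prefix in $C_m$, and every schedule in $E$ has one. The probability of a prefix $hj$ with $h\in C_m$ is therefore at most $\eta_m$. Choose a finite $W_m\subset C_m$ such that the probability of a prefix in $C_m\setminus W_m$ is at most $\eta_m$. Removing all these events from $E$ leaves probability at least $\eta-2\sum_m\eta_m=\eta/2$. ¤

**(3.3) Theorem:** The following properties of a law are equivalent.

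a) $\liminf_{i}\min_j p_i(j)>0$ almost surely.

b) For all data (2.1) satisfying Conditions (2.5), every run is convergent.

**Proof:** Theorem (3.1) and (2.5)(iii) show that a) implies b).

Suppose that a) fails. Then for some $j$ we have $\liminf p_i(j)=0$ with positive probability. Apply Lemma (3.2), with $D_m$ the set of words of length at least $m$, and put $W=\bigcup W_m$.

Take the discrete space $\Omega=\{o,d,e\}$, with $\Delta=\{o,d\}$, $c(o)=0$ and $c(d)=c(e)=1$. Let $B_k(o)=\{o\}$ for all $k$, let $B_j(e)=\{o\}$, and let $B_k(x)=\{d,e\}$ in all other cases. Conditions (2.5) hold, since $j$ is effective at $(e,t)$ for every $t$.

Put $z_h=o$ if $h$ has a prefix $bj$ with $b\in W$. Otherwise put $z_h=e$ if $h\in W$ and $z_h=d$ if not. This is a run, and with positive probability it visits $e$ infinitely often. ¤

**(3.4) Remark:** No deterministic schedule satisfies a). The proof of Theorem (4.3) in [9] applies (2.3)(iii) to a subsequence of the iterates. The index $N$ so obtained need not be a time at which the algorithm is at the corresponding point. We refer throughout to the memorandum version of [9]. ¤

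## 4. Extension to Coordinate Descent Without Ties

The counterexample in Theorem (3.3) uses the freedom in Step 1 to hide a betting strategy. In this section the strategy is built into a smooth cost, and Step 1 leaves no freedom.

**(4.1) Definition:** *Coordinate descent* is Model (2.2) with $\Omega=\mathbb R^n$, $c\in C^1$ and $\Delta=\{\nabla c=0\}$. The set $B_j(x)$ consists of the global minimizers of $c$ on the line $x+\mathbb Re_j$, and is assumed nonempty. A *tie* occurs at step $i$ if $B_{s_i}(z_i)$ has more than one element. A schedule or word is *reduced* if no two consecutive indices are equal. For $i\ge1$ we put
$$\pi_i=\min_{j\ne s_{i-1}}p_i(j).\qquad ¤$$

**(4.2) Lemma:** In coordinate descent, if $\partial_jc(z)\neq0$, then $j$ is effective at $(z,t)$ for every $t$. Hence Conditions (2.5) hold.

**Proof:** There are $\tau\in\mathbb R$ and $\delta>0$ such that $c(x+\tau e_j)\le c(x)-\delta$ for all $x$ near $z$. Take $r=t+\delta$ in (2.4). ¤

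For a word $h$ and an index $k$, let $h[k]$ be the longest prefix of $h$ that ends in $k$. If there is none, let $h[k]$ be a formal symbol $o_k$, regarded as shorter than every nonempty word. Thus $h[k]$ records the history at the last update of coordinate $k$.

**(4.3) Proposition:** Let $n\ge3$. Let $W$ be a set of nonempty words, none ending in $n$, on which the map $b\mapsto b[n]$ is finite-to-one. Then there are a coercive $c\in C^\infty(\mathbb R^n)$ and a point $z_0$ with the following property. For every reduced schedule that has no prefix $bn$ with $b\in W$, coordinate descent from $z_0$ is bounded, has no ties, and satisfies
$$\partial_nc(z_i)=1\quad\text{whenever } s_0\cdots s_{i-1}\in W.$$

**Proof:** Let $\mathcal T$ be the set of reduced words, the empty word included, that have no prefix $bn$ with $b\in W$. We may assume $W\subset\mathcal T$. The *labels of type $k$* are $o_k$ and the words of $\mathcal T$ that end in $k$. We use the following observation twice.

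> (∗) A word $h$ that does not end in $q$ is determined by its labels $h[k]$, $k\ne q$. It is the longest of them, or is empty if all are formal.

We shall assign a real number $y_g$ to every label $g$ and put
$$z_h=(y_{h[1]},\dots,y_{h[n]}).$$
For $hq\in\mathcal T$, the point $z_{hq}$ then lies on the line $L(h,q)=z_h+\mathbb Re_q$. We must make it the unique minimizer of $c$ on that line. The cost will contain a term $S$ that creates the nonzero derivatives and a term $G$ that breaks all ties.

*Part 1: A coloring.* We claim that the labels $g$ of type $n$ can be given colors $\ell_g\in\{0,\dots,6n\}$ with this property:

> (∗∗) Let $b\in W$, $h\in\mathcal T$ and $q<n$. If $b[k]=h[k]$ for all $k\notin\{q,n\}$, and $b[n]$ and $h[n]$ have the same color, then $b[n]=h[n]$.

For fixed $q<n$, group the words of $\mathcal T$ into classes according to their labels of types $k\notin\{q,n\}$. A class consists of a shortest word $f$ and its extensions in $\mathcal T$ by words alternating in $q$ and $n$. These extensions form at most two chains. A member of $W$ in one of these chains ends in $q$ and cannot be followed by $n$, so it is the last word of its chain. Hence the class contains at most two members of $W$ other than $f$.

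For each word $g\in\mathcal T$ ending in $n$ and each $q<n$, consider the class of $g$. Draw arrows from $g$ to $f[n]$ and to all $b[n]$ with $b\in W$ in that class, omitting loops. At most $3(n-1)$ arrows leave each label, so (2.8)(ii) gives a proper coloring with colors in $\{0,\dots,6n\}$.

Let $b\in W$ and $h$ be in the same class, with $b[n]\ne h[n]$. Each of $b[n]$ and $h[n]$ either belongs to the class or equals $f[n]$. If $h[n]$ belongs to the class, there is an arrow from $h[n]$ to $b[n]$. Otherwise $h[n]=f[n]$, and there is an arrow from $b[n]$ to $h[n]$. In both cases the colors differ, which proves (∗∗).

*Part 2: The points.* For labels of type $k<n$, define $\ell_g\in\{0,1\}$ by induction on length. Put $\ell_{o_k}=0$, and for a word $g$ choose $\ell_g$ so that $\sum_{k<n}\ell_{g[k]}$ is odd exactly when $g\in W$. Then for every $h\in\mathcal T$,
$$\sum_{k<n}\ell_{h[k]}\ \text{ is odd}\iff h\in W. \tag{4.4}$$
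For $h$ ending in $n$ this holds because neither $h$ nor its predecessor is in $W$.

For all types we take $y_g=\ell_g+\xi_g$, where the $\xi_g\in(0,\frac14)$ are distinct and tend to zero along an enumeration of the labels. Each $y_g$ is then isolated from the others. We can therefore choose smooth functions $\psi_g:\mathbb R\to[0,1]$ that equal 1 only at $y_g$ and have pairwise disjoint compact supports within each type. We make these choices now for the types $k<n$. The $\xi_g$ and $\psi_g$ of type $n$ are chosen in Part 3.

*Part 3: The term $S$.* Let $\theta_m$ be a smooth function equal to 1 on $[m-\frac14,m+\frac14]$ and supported in $(m-\frac13,m+\frac13)$. Let $\sigma:\mathbb R\to[-1,1]$ be smooth, equal to 1 on $(-\infty,\frac14]$ and to $-1$ on $[\frac34,\infty)$. Put
$$\rho(t)=\sum_{m=0}^{6n}(t-m)\theta_m(t),\qquad \chi(x)=\tfrac12\Big(1-\prod_{k<n}\sigma(x_k)\Big).$$
By (4.4), $\chi(z_h)$ is 1 for $h\in W$ and 0 otherwise. For a label $g$ of type $n$, define
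$$\Psi_g(x)=\theta_{\ell_g}(x_n)\sum_{b\in W,\ b[n]=g}\ \prod_{k<n}\psi_{b[k]}(x_k).$$
The sum is finite by hypothesis, and $\Psi_g$ does not involve the $\xi$'s of type $n$. By (2.8)(i), we may choose these so small that $\sum_g\xi_g\Psi_g$ converges with all its derivatives. Then choose the $\psi_g$ of type $n$, and set
$$S(x)=\chi(x)\Big(\rho(x_n)-\sum_g\xi_g\Psi_g(x)\Big).$$
We claim that, for $hq\in\mathcal T$,
$$S\ge0\ \text{ on } L(h,q),\qquad S(z_{hq})=0. \tag{4.5}$$

If $q=n$, then $h\notin W$, and $\chi$ vanishes on the whole line.

Let $q<n$. On the line, $\rho(x_n)=\xi_{h[n]}$. A word $b\in W$ contributes only if $b[k]=h[k]$ for all $k\notin\{q,n\}$ and $b[n]$ has the color of $h[n]$. By (∗∗), this forces $b[n]=h[n]$. Thus, on the line,
$$S=\chi\,\xi_{h[n]}\Big(1-\sum_b\psi_{b[q]}(x_q)\Big),$$
where $b$ ranges over the contributing words. By (∗), their labels $b[q]$ are distinct, so the sum is at most 1 and $S\ge0$. If $hq\notin W$, then $\chi(z_{hq})=0$. If $hq\in W$, then $hq$ contributes and the sum equals 1 at $z_{hq}$. This proves (4.5).

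At $z_b$ with $b\in W$, we have $\chi=1$, $\rho'=1$ and all $\theta_m'=0$. Hence $\partial_nS(z_b)=1$.

*Part 4: The term $G$.* For a formal label put $G_{o_q}(x)=\psi_{o_q}(x_q)$. For a word $g\in\mathcal T$ ending in $q$ put
$$G_g(x)=\psi_g(x_q)\Big(1-2\prod_{k\ne q}\psi_{g[k]}(x_k)\Big).$$
By induction on length, choose $\beta_g>0$ so small that $G=\sum_g\beta_gG_g$ converges with all its derivatives, and that
$$\beta_g<\beta_{g[k]}/(2n)\quad\text{for every word $g$ and every $k$ other than its last index.}$$

Restrict $G$ to $L(h,q)$, where $hq\in\mathcal T$, and write $t=x_q$. By (∗), the only word $a$ of type $q$ with $a[k]=h[k]$ for all $k\neq q$ is $hq$. So a label $a$ of type $q$ contributes $\beta_a\psi_a(t)$, except that $hq$ contributes $-\beta_{hq}\psi_{hq}(t)$.

Among the labels of a type $k\ne q$, only $g=h[k]$ contributes. Its contribution is either the constant $\beta_g$ or $\beta_g-2\beta_g\psi_{g[q]}(t)$. In the latter case $g[q]\ne hq$, since $g$ is a prefix of $h$. There are $n-1$ such types, so on the line
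$$G=\text{constant}-\beta_{hq}\psi_{hq}(t)+\sum_{a\ne hq}\gamma_a\psi_a(t),\qquad \gamma_a\ge\beta_a\Big(1-\frac{n-1}{n}\Big)>0 .$$
Hence $z_{hq}$ is the unique minimizer of $G$ on the line.

The derivative of each $\psi_g$ vanishes at all the points $y_a$ of its type. Therefore $\nabla G(z_h)=0$ for all $h\in\mathcal T$.

*Part 5: The cost.* Let $V\ge0$ be smooth, zero on $[-1,6n+1]$, and tending to infinity at $\pm\infty$. Put
$$c(x)=S(x)+G(x)+\sum_kV(x_k).$$
Since $S$ and $G$ are bounded, $c$ is coercive. By (4.5) and Part 4, $z_{hq}$ is the unique minimizer of $c$ on $L(h,q)$, and $\partial_nc(z_b)=1$ for $b\in W$. Take for $z_0$ the point of the empty word. ¤

**(4.6) Theorem:** Let $n\ge3$. For a law on reduced schedules, the following are equivalent.

a) $\liminf_i\pi_i>0$ almost surely.

b) For every $C^1$ cost as in (4.1), every run of coordinate descent is convergent.

c) For every coercive $C^\infty$ cost and every starting point, the probability is zero that coordinate descent has no ties and has a nonstationary accumulation point.

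**Proof:** Assume a), and consider a schedule satisfying both $\liminf\pi_i>0$ and the conclusion of Theorem (3.1). Suppose that $z_i\to z$ along $I$, with $\partial_jc(z)\ne0$. By Lemma (4.2), $p_i(j)\to0$ along $I$. Exact minimization gives $\partial_{s_{i-1}}c(z_i)=0$, so $s_{i-1}\ne j$ for large $i\in I$. Hence $\pi_i\le p_i(j)\to0$ along $I$, a contradiction. This proves b), and b) clearly implies c).

We now show that c) fails if a) does. Suppose first that, with positive probability, the schedule is not fair. Take
$$c(x)=(n+1)\|x\|^2-\Big(\sum_kx_k\Big)^2,\qquad z_0=(1,\dots,1).$$
This cost is strongly convex, and its only stationary point is the origin. A step in coordinate $q$ replaces $x_q$ by $\frac1n\sum_{k\ne q}x_k$, so all coordinates stay in $(0,1]$. A coordinate that is updated only finitely often keeps a fixed positive value from some time on. All accumulation points are then nonstationary.

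Suppose next that the schedule is almost surely fair. Since a) fails, there is an index $j$ such that, with positive probability, $p_i(j)\to0$ along a sequence of times at which $s_{i-1}\ne j$. Renumber the coordinates so that $j=n$.

Let $D_m$ be the set of words $h$ that do not end in $n$ and for which $h[n]$ is a word of length at least $m$. By fairness, Lemma (3.2) applies. Put $W=\bigcup W_m$. Each $W_m$ is finite, and a given value of $b[n]$ can arise from only finitely many $m$. So $W$ satisfies the hypothesis of Proposition (4.3).

For the cost and starting point given by that proposition, with positive probability, the iterates are bounded, no tie occurs, and $\partial_nc(z_i)=1$ infinitely often. Thus c) fails. ¤

**(4.7) Remark:** The proof that a) implies b) does not use that the schedule is reduced. Moreover, in the absence of ties, an immediate repetition of an index leaves the iterate unchanged. Hence, for any law whose schedules are not eventually constant, c) holds if and only if a) holds for the law obtained by deleting immediate repetitions. ¤

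## 5. Essentially Cyclic Schedules and Polynomial Costs

A schedule is *$T$-cyclic* if every index occurs among every $T$ consecutive terms. It is *essentially cyclic* if this holds for some $T$. For such schedules a finite memory is enough to place the bets, and a finite memory fits into a polynomial. The memory uses time stamps kept modulo a fixed number, a standard device in distributed computing.

**(5.1) Theorem:** Let $n\ge3$, and fix $T$ and an index $j$. Let $W$ be a set of words of a common length $L\ge1$, none ending in $j$. Call a schedule *admissible* if it is reduced, is $T$-cyclic, and has no block of consecutive terms of the form $bj$ with $b\in W$.

There are a coercive polynomial $c$, a nonempty open set $O$ and a number $\gamma>0$ with the following property. For every $z_0\in O$ and every admissible schedule, coordinate descent has no ties, and
$$|\partial_jc(z_i)|\ge\gamma\quad\text{whenever } s_{i-L}\cdots s_{i-1}\in W .$$

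**Proof:** Renumber the coordinates so that $j=n$. We may assume that admissible schedules exist.

*Part 1: A finite model.* A *letter* is a pair consisting of a residue modulo $2T$ and a word of length at most $L$. Identify the set $F$ of letters with a finite subset of $\mathbb R$.

For an admissible schedule and a time $i$, define $v(i)\in F^n$ as follows. Let $\tau_k$ be the last time before $i$ at which index $k$ was used, with $\tau_k=-1$ if there is none. The $k$th letter of $v(i)$ consists of $\tau_k$ modulo $2T$ and the last $L$ terms of $s_0\cdots s_{\tau_k}$, or all of them if there are fewer. The point $v(0)$ does not depend on the schedule. Let $K$ be the set of all points $v(i)$, over all admissible schedules and all $i$.

All the $\tau_k$ lie in $[i-T,i-1]$, so their differences can be read from their residues. In particular, the *ages*
$$i-1-\tau_k=\max_l\tau_l-\tau_k\in\{0,\dots,T-1\}$$
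are functions of $v(i)$ alone.

If $s_i=q$, the new $q$th letter is a function of the other letters. One takes the newest of them, adds 1 to its residue, appends $q$ to its word, and keeps the last $L$ terms. This uses that the schedule is reduced.

For $k=1,2$ and $v\in F^n$, put
$$a_k(v)=\begin{cases}T+1-(\text{age of the $k$th letter of } v)&\text{if } v\in K,\\ T+2&\text{otherwise.}\end{cases}$$
Thus $2\le a_k\le T+2$. Let $q=s_i$, and let $v'\ne v(i+1)$ be a point of $F^n$ on the line $v(i)+\mathbb Re_q$. We claim that
$$a_k(v')\ge a_k(v(i+1))+1\quad\text{for } k\in\{1,2\}\setminus\{q\}. \tag{5.2}$$
This is clear if $v'\notin K$. If $v'\in K$, the step that produced $v'$ cannot have used $q$, for the update rule would then give $v'=v(i+1)$. So a newest letter of $v'$ is found in a coordinate other than $q$. The ages in those coordinates are then the same as in $v(i)$, and hence one less than in $v(i+1)$. This proves (5.2).

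Put $\chi(v)=1$ if $v$ agrees, in its first $n-1$ coordinates, with a point of $K$ at which a word of $W$ has just been completed. Put $\chi(v)=0$ otherwise. If $s_i=n$, then $\chi$ vanishes at all points of $F^n$ on the line $v(i)+\mathbb Re_n$. Otherwise the newest of the first $n-1$ letters of $v(i)$ would carry a word of $W$. That word would be $s_{i-L}\cdots s_{i-1}$, contrary to admissibility.

*Part 2: The polynomial.* Put $u(t)=\prod_{a\in F}(t-a)$ and $u_k=u(x_k)$. Near each $v\in F^n$, the $u_k$ are local coordinates vanishing at $v$. Define
$$Q_v=a_1(v)u_1^2+a_2(v)u_2^2-2u_1u_2+\sum_{k\ge3}u_k^2+\chi(v)u_n .$$
By (2.8)(iii), there is a polynomial $P$ with $P-Q_v=O(\|x-v\|^4)$ at every $v\in F^n$. Choose an integer $D\ge2$ with $2D|F|>\deg P$, and let
$$c=P+M\sum_ku_k^{2D},\qquad M>0.$$
This polynomial is coercive. Near $v$ we have $c=Q_v+R_v$, where $R_v$ vanishes to fourth order at $v$.

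Consider the finitely many lines $v(i)+\mathbb Re_{s_i}$. On each of them the linear term of $Q_v$ vanishes, so $P$ has a nondegenerate local minimum with value 0 at each point of $F^n$ on the line. Away from these points, $|P|/\sum_k u_k^{2D}$ is bounded on the line. Fix $M$ so large that $c>0$ on these lines except at the points of $F^n$.

On a sufficiently close parallel line, every global minimizer of $c$ then lies near one of these points. Near each such point there is exactly one local minimizer. By the implicit function theorem, it depends smoothly on the other coordinates.

*Part 3: The iteration.* Put $\kappa=1/(2T+4)$. For small $\varepsilon>0$, let $O$ be the set of points near $v(0)$ with
$$\varepsilon/2<u_1,u_2<\varepsilon,\qquad |u_k|<\varepsilon^3/8\quad(k\ge3).$$
Let $\delta_i=\max(|u_1|,|u_2|)$ at $z_i$. We show by induction that $z_i$ is near $v(i)$, that $0<\delta_i<\varepsilon$, and that at $z_i$
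$$\min(|u_1|,|u_2|)\ge\kappa\delta_i,\qquad |u_k|\le\delta_i^{5/2}\quad(k\ge3). \tag{5.3}$$
This holds for $i=0$. Assume it up to time $i$, and write $q=s_i$ and $\delta=\delta_i$. All constants in the error terms below depend only on $c$.

Let $q=1$; the case $q=2$ is symmetric. Near a point $v'\in F^n$ of the line $v(i)+\mathbb Re_1$, the local minimizer and its cost are
$$u_1=\frac{u_2}{a_1(v')}+O(\delta^3),\qquad c=\Big(a_2(v')-\frac1{a_1(v')}\Big)u_2^2+O(\delta^{5/2}).$$
By (5.2) and $a_1\ge2$, the leading term for $v(i+1)$ is lower than that for any other $v'$ by at least $u_2^2/2\ge\kappa^2\delta^2/2$. For small $\varepsilon$, the global minimizer is therefore unique and lies near $v(i+1)$. It satisfies $\kappa|u_2|\le|u_1|\le|u_2|$, so $\kappa\delta_i\le\delta_{i+1}\le\delta_i$.

Let $q\ge3$, and recall that $\chi(v')=0$ if $q=n$. The local minimizer near $v'$ and its cost are
$$u_q=O(\delta^3),\qquad c=a_1(v')u_1^2+a_2(v')u_2^2-2u_1u_2+O(\delta^{5/2}).$$
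By (5.2), the leading term for $v(i+1)$ is the lowest by at least $\delta^2$. Again the global minimizer is unique and lies near $v(i+1)$. Here $u_1$ and $u_2$ are unchanged.

In both cases the first inequality of (5.3) persists. For $k\ge3$, the value of $u_k$ at time $i+1$ was set, either by an update or initially, at a time $i'\ge i+1-T$. Therefore
$$|u_k|\le C\delta_{i'}^3\le C\kappa^{-3T}\delta_{i+1}^3\le\delta_{i+1}^{5/2},$$
where $C$ depends only on $c$ and $\varepsilon$ is small. This completes the induction.

Finally, if $s_{i-L}\cdots s_{i-1}\in W$, then $\chi(v(i))=1$ and $\partial_nc(z_i)=u'(x_n)(1+O(\delta_i))$. The zeros of $u$ are simple, so this is bounded away from zero. ¤

**(5.4) Corollary:** Let $n\ge3$, and suppose that a law gives positive probability to the essentially cyclic schedules. Immediate repetitions are allowed. Then there are a coercive polynomial and a nonempty open set $O$ such that, with positive probability, coordinate descent from every point of $O$ has no ties and has a nonstationary accumulation point.

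**Proof:** Fix $T$ such that the schedule is $T$-cyclic with positive probability. Deleting immediate repetitions preserves this property and, by Remark (4.7), is harmless.

In a reduced $T$-cyclic schedule, consider the blocks $1,\ 12,\ 121,\ 1212,\dots$. The first occurs infinitely often. The block of length $T$ never occurs, since it omits the index 3. Let $w$ be the longest of these blocks that occurs infinitely often, and let $wj$ be the next one.

There are countably many cases, so we can fix $w$ and $L\ge|w|$ such that, with positive probability, the schedule is $T$-cyclic, $w$ occurs infinitely often, and every occurrence of $wj$ lies within the first $L$ terms. Apply Theorem (5.1), with $W$ the set of words of length $L$ that end in $w$. The iterates are bounded by coercivity, and $|\partial_jc(z_i)|\ge\gamma$ infinitely often. ¤

**(5.5) Remark:** The costs constructed above depend on the law and are highly special. The results concern worst-case guarantees in exact arithmetic, not generic costs. Uniqueness holds on every line that is searched, but it fails on limiting lines, as it does in Powell's example. We do not know whether polynomials suffice in Theorem (4.6)c) for every law. ¤

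## Appendix A - Selected Examples

**(A.1) Counterexample - Conditions (2.3) are not sufficient, even for single valued maps:** Let $\Omega=\{0,1,2\}$, $\Delta=\{0\}$, $c(0)=0$ and $c(1)=c(2)=1$. Let $B_1$ send 1 to 2, let $B_2$ send 2 to 1, and let all other values of both maps be 0. Index 2 is effective at the point 1, and index 1 at the point 2, for every $t$. By Lemma (2.6), Conditions (2.3) hold for the schedule $1,2,1,2,\dots$. Starting at 1, the iterates alternate between the two undesirable points. ¤

**(A.2) Example - Independent and Markov sampling:** Independent sampling from a fixed distribution with positive probabilities satisfies (3.3)a). So does any mixture that, at every step, samples uniformly with a fixed positive probability.

An irreducible Markov chain on the indices, with zero diagonal, satisfies (4.6)a) exactly when all its off-diagonal transition probabilities are positive. For instance, a random walk around a ring of four or more coordinates does not guarantee stationary accumulation points. ¤

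**(A.3) Counterexample - Random reshuffling:** Let $n\ge3$, and let the schedule consist of *epochs*, which are independent uniform permutations of the indices. Delete immediate repetitions. The resulting schedule is $(2n-1)$-cyclic.

It never contains the block $12121$. The three occurrences of 1 would come from three different epochs. The middle epoch would then lie inside the block, although it contains the index 3.

On the other hand, $1212$ occurs whenever one epoch ends with $1,2$ and the next begins with $1,2$. By independence, this happens infinitely often almost surely.

Apply Theorem (5.1) with $W=\{1212\}$ and $j=1$. We obtain a coercive polynomial and an open set of starting points for which, **with probability one**, reshuffled coordinate descent has no ties and has a nonstationary accumulation point.

The failure occurs inside the epochs. At the beginning of an epoch every index has conditional probability $1/n$. By Theorem (3.1) and Lemma (4.2), the iterates taken at those times almost surely have only stationary accumulation points, for every cost as in (4.1). Thus reshuffling gives the guarantee for the iterates between epochs but not for the whole sequence, whereas independent sampling gives it for both. ¤
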